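# Cautious combination of belief functions realized by a dependence structure of the information sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cattaneo proposed two classes of rules for combining belief functions on a finite frame when the dependence of the sources is unknown. Each of these rules can return a result that no dependence of the sources would produce. This paper constructs two rules that have all the properties listed in Cattaneo's theorems, including equivariance with respect to vacuous extensions, and whose unnormalized result is always a least specialized common specialization of the inputs. On each fixed frame, this unnormalized result is a Lipschitz function of the inputs. In the simplest version of the rules, it is computable in polynomial time for any fixed number of sources. One rule attains the minimal conflict, and the other generalizes the minimum rule of possibility theory. The paper also answers Cattaneo's question about upper approximations.

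*Key words:* Dempster-Shafer theory, cautious combination, specialization, refinement, minimal conflict, nucleolus

## 1. Introduction

A belief function [19] can be regarded as the distribution of a random set, and conjunctive combination then amounts to intersecting random sets. Dempster's rule takes them to be independent. When nothing is known about their dependence, it is natural to choose a joint distribution under which the intersection is as uninformative as possible. Usually there are many such choices, and the difficulty is to select one in a way that is unaffected by a refinement of the frame.

Several selections have been studied. Cattaneo [2] minimizes first the conflict and then the specificity, in a restricted class of frames. Destercke, Dubois, and Chojnacki [6] maximize the expected cardinality (see also [5], and [1] for other imprecision indices), but the maximizer need not be unique and can change under refinement. Klein, Destercke, and Colot [9] obtain uniqueness by minimizing a distance; with the plausibility or commonality ordering, their result need not come from a joint distribution. The idempotent rules of Denœux [4] and Zhou et al. [21] follow different ideas, based on weights of evidence and on the pignistic transformation, respectively.

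The closest work is that of Cattaneo [3], who observed that selection by a measure of information is hard to reconcile with refinements and can be expensive. He therefore gave up selecting a joint distribution. His $\curlywedge Pl$-rule and $\wedge Q$-rule compute a bound on all possible plausibility or commonality functions, and then approximate that bound. His main results [3, Theorems 7 and 8] establish seven properties for both rules, and an eighth for the second. The price is that the result may correspond to no dependence of the sources at all. Section 3 shows that this happens with two sources on a three-element frame, whatever approximation method is used.

The present paper shows that this price need not be paid. The two rules of Section 4 have the same seven and eight properties, respectively, on all finite frames. Moreover, before normalization, their result is induced by a joint distribution, is least specialized among all such results, and is Lipschitz continuous with a constant depending only on the size of the frame. The first rule also attains the minimal conflict. In their simplest version, both rules can be computed in time polynomial in the input length and in the number of focal sets generated by Dempster's rule. We know of no earlier rule that has the seven properties and is always induced by a joint distribution. Section 5 uses the same method to construct the upper approximations asked for in the conclusion of [3].

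The main tool is borrowed from game theory: it is the lexicographic minimization defining Schmeidler's nucleolus [17]. Refining a frame merely repeats plausibility and commonality values, and on a convex set lexicographic minimization is insensitive to repetitions. The necessary facts are collected in Section 2. All theorems are proved in Appendix A.

## 2. Mathematical definitions and tools

Throughout, $S$ is a finite, nonempty set, and $\overline A=S\setminus A$. A *basic belief assignment (bba)* $m$ is a probability distribution on $2^S$. Its *focal sets* are the sets of positive mass, its *core* $C(m)$ is their union, and its *conflict* is $m(\varnothing)$. It is *normal* if $m(\varnothing)=0$, and *consonant* if its focal sets form a chain. We write $\delta_A$ for the bba concentrated on $A$. The *normalized version* $m^\circ$ is $m$ conditioned on the nonempty sets, with the convention $\delta_\varnothing^\circ=\delta_S$.

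If the random set $X$ has distribution $m$, the *plausibility* and *commonality functions* of $m$ are
$$Pl_m(A)=P\{X\cap A\neq\varnothing\},\qquad Q_m(A)=P\{A\subseteq X\}.$$
The letter $\Phi$ stands for either $Pl$ or $Q$. In both cases $\Phi_m$ is linear in $m$ and determines $m$. We abbreviate $\Phi_{m_i}$ to $\Phi_i$. Inequalities between functions are pointwise, and $\wedge$ is the pointwise minimum.

A *refinement* $(R,r)$ of $S$ is a partition of a finite set $R$ into nonempty blocks $r(x)$, indexed by $x\in S$. Permutations of $S$ are special cases. For $A\subseteq S$ and $B\subseteq R$, put
$$\hat r(A)=\bigcup_{x\in A}r(x),\qquad \tilde r(B)=\{x\in S:r(x)\cap B\ne\varnothing\}.$$
For a real function $h$ on $2^S$, define $h^\uparrow$ on $2^R$ by $h^\uparrow(\hat r(A))=h(A)$, and $h^\uparrow=0$ outside the image of $\hat r$. The bba $m^\uparrow$ is the *vacuous extension* of $m$. It satisfies $\Phi_{m^\uparrow}=\Phi_m\circ\tilde r$ and $(m^\uparrow)^\circ=(m^\circ)^\uparrow$.

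### 2.1. Specializations and Fréchet bounds

A bba $m$ is a *specialization* of $m'$, written $m\sqsubseteq m'$, if there are random sets $X\subseteq X'$ with distributions $m$ and $m'$. For $\mathcal U\subseteq2^S$, put $m[\mathcal U]=\sum_{A\in\mathcal U}m(A)$. By Strassen's theorem [20], $m\sqsubseteq m'$ holds exactly when $m[\mathcal U]\le m'[\mathcal U]$ for every *up-set* $\mathcal U$, that is, every family closed under taking supersets. In particular, $\sqsubseteq$ is a partial order, and $m\sqsubseteq m'$ implies $\Phi_m\le\Phi_{m'}$.

The common specializations of $m_1,\dots,m_n$ thus form the polytope of bba's
$$\mathcal K=\{m: m[\mathcal U]\le u(\mathcal U)\text{ for all up-sets }\mathcal U\},\qquad u(\mathcal U)=\min_i m_i[\mathcal U].\tag{1}$$
The elements of $\mathcal K$ that are maximal for $\sqsubseteq$ are called *least specialized*.

A *joint belief assignment (jba)* $J$ is a joint distribution of random sets $X_1,\dots,X_n$ with marginals $m_1,\dots,m_n$. It induces the distribution $m_J$ of $X_1\cap\dots\cap X_n$. Let $\mathcal M$ be the polytope of all the $m_J$. The independent jba is denoted by $I$, so that Dempster's rule gives $m_I^\circ$.

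We use the following facts from [3, Theorems 1, 4, 5, and 6]. The set $\mathcal K$ consists of the specializations of the elements of $\mathcal M$. Hence $\mathcal M\subseteq\mathcal K$, all least specialized elements of $\mathcal K$ lie in $\mathcal M$, and the *Fréchet bound* can be written in two ways:
$$\Phi^*(A)=\max_{m\in\mathcal K}\Phi_m(A)=\max_{m\in\mathcal M}\Phi_m(A).\tag{2}$$
It satisfies
$$Q^*=Q_1\wedge\dots\wedge Q_n,\qquad Pl^*\le Pl_1\curlywedge\dots\curlywedge Pl_n,\tag{3}$$
where $(\mu\curlywedge\nu)(A)=\min_{B\subseteq A}(\mu(B)+\nu(A\setminus B))$. Finally, the *minimal conflict* $c_{\min}=1-Pl^*(S)$ is less than $1$ exactly when the cores of $m_1,\dots,m_n$ have a common point.

### 2.2. Lexicographic minima

Let $T$ be a finite, nonempty set. For $e\in\mathbb R^T$, let $\tau_k(e)$ be the sum of the $k$ largest coordinates of $e$. A *lexicographic minimum* of $E\subseteq\mathbb R^T$ is a point of $E$ at which $(\tau_1,\dots,\tau_{|T|})$ is lexicographically least. In other words, one minimizes the largest coordinate, then the second largest, and so on.

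The next two theorems are essentially known: see [11, 15, 17] for the first, and [16, 18] for the polyhedral theory behind the second. Proofs are included for the forms needed here.

**Theorem 1.** *A nonempty, compact, convex set $E\subseteq\mathbb R^T$ has exactly one lexicographic minimum, denoted by $\operatorname{lex}E$. No other $e\in E$ satisfies $e\le\operatorname{lex}E$. If $T'$ is finite and $\sigma:T'\to T$ is surjective, then*
$$\operatorname{lex}\{e\circ\sigma:e\in E\}=(\operatorname{lex}E)\circ\sigma.$$

A family of nonempty polytopes $P(z)\subseteq\mathbb R^q$, indexed by the points of a metric space, will be called *regular* if $P(z)=\{x:Mx\le b(z)\}$ for a fixed matrix $M$ and a Lipschitz function $b$.

**Theorem 2.** *Let $P(z)$ be a regular family.*

*(a) For each $c\in\mathbb R^q$, the maximum of $c\cdot x$ over $P(z)$ is Lipschitz in $z$.*

*(b) If $g(z)\in\mathbb R^q$ is Lipschitz in $z$, then so is its Euclidean projection on $P(z)$.*

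*(c) If $e^z(x)=Hx+h(z)$, with $H$ fixed and $h$ Lipschitz, then the sets $\{x\in P(z):e^z(x)=\operatorname{lex}e^z(P(z))\}$ form a regular family.*

## 3. On combination rules and their realizability

### 3.1. The properties of Cattaneo's rules

A *combination rule* assigns a normal bba $\langle m_1,\dots,m_n\rangle$ to any $n\ge1$ normal bba's on any $2^S$, with $\langle m_1\rangle=m_1$. The following properties are discussed in [3, Section 4]. The last three are required when $c_{\min}<1$.

- **(P1)** *Commutativity:* the order of the inputs is irrelevant.
- **(P2)** *Quasi-associativity:* $\langle m_1,\dots,m_n\rangle=h(f(m_1)\star\dots\star f(m_n))$ for some functions $f,h$ and some associative operator $\star$.
- **(P3)** *Idempotency:* $\langle m,\dots,m\rangle=m$.
- **(P4)** *Absorption:* if $n\ge2$ and $m_1\sqsubseteq m_n$, then omitting $m_n$ leaves the result unchanged.
- **(P5)** *Equivariance with respect to vacuous extensions:* $\langle m_1^\uparrow,\dots,m_n^\uparrow\rangle=\langle m_1,\dots,m_n\rangle^\uparrow$ for every refinement.
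- **(P6)** *Certainty preservation:* the core of the result is contained in every $C(m_i)$.
- **(P7)** *Generalization of Dempster's conditioning:* $\langle m_1,\delta_A\rangle=m_I^\circ$.
- **(P8)** *Generalization of the minimum rule:* for consonant inputs the result is $m^\circ$, where $m$ is the consonant bba with $Q_m(\{x\})=\min_iQ_i(\{x\})$ for all $x$.

Let $\mathcal D_{Pl}(S)$ consist of the nondecreasing functions $\mu:2^S\to[0,1]$ with $\mu(\varnothing)=0$ and $\mu(A\cup B)\le\mu(A)+\mu(B)$ for disjoint $A,B$. Let $\mathcal D_Q(S)$ consist of the nonincreasing functions $\nu:2^S\to[0,1]$ with $\nu(\varnothing)=1$ and $\nu(A\cup B)\ge\nu(A)+\nu(B)-1$ for disjoint $A,B$. An *approximation method* $\alpha$ for $\Phi$ assigns a normal bba to each $\phi\in\mathcal D_\Phi(S)$, for every $S$, subject to three conditions:

- **(C1)** $\alpha(\Phi_m)=m^\circ$ whenever $m(\varnothing)<1$;
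- **(C2)** $\alpha(\phi\circ\tilde r)=\alpha(\phi)^\uparrow$ for every refinement;
- **(C3)** $C(\alpha(\phi))$ is contained in $D(\phi)=\{x:\phi(\{x\})>0\}$ whenever $D(\phi)\ne\varnothing$.

Given such methods $\xi$ for $Pl$ and $\chi$ for $Q$, the *$\curlywedge Pl$-rule* returns $\xi(Pl_1\curlywedge\dots\curlywedge Pl_n)$ and the *$\wedge Q$-rule* returns $\chi(Q_1\wedge\dots\wedge Q_n)$. Theorems 7 and 8 of [3] state that they satisfy (P1)–(P7) and (P1)–(P8), respectively.

### 3.2. Realizability

Call a rule *realizable* if, whenever $c_{\min}<1$, its result is $m_J^\circ$ for some jba $J$ with $m_J(\varnothing)<1$. The next two examples show that no $\curlywedge Pl$-rule and no $\wedge Q$-rule is realizable. They apply equally to every rule that selects a least committed common lower bound in the plausibility or commonality ordering, as in [9].

**Example 1.** On $S=\{1,2,3\}$, let $m_1=\frac12\delta_{\{1,2\}}+\frac12\delta_{\{3\}}$ and $m_2=\frac12\delta_{\{1,3\}}+\frac12\delta_{\{2,3\}}$. Since $Pl_1\le Pl_2$ and $Pl_1$ is subadditive, $Pl_1\curlywedge Pl_2=Pl_1$. By (C1), every $\curlywedge Pl$-rule returns $m_1$. But $\mathcal M$ consists of the bba's
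$$a\,\delta_{\{1\}}+(\tfrac12-a)\,\delta_{\{2\}}+\tfrac12\,\delta_{\{3\}},\qquad 0\le a\le\tfrac12,$$
none of which gives mass to $\{1,2\}$.

**Example 2.** On the same frame, let $m_1$ be uniform on the singletons, and let $m_2=\frac13\delta_{\{1,2\}}+\frac23\delta_{\{3\}}$. Since $Q_1\le Q_2$, every $\wedge Q$-rule returns $m_1$. But $\mathcal M$ consists of the bba's
$$a\,\delta_{\{1\}}+b\,\delta_{\{2\}}+(a+b)\,\delta_{\{3\}}+(1-2a-2b)\,\delta_\varnothing,\qquad a,b\ge0,\quad a+b\le\tfrac13.$$
A realizable rule must therefore give $\{3\}$ the mass $\frac12$, and not $\frac13$.

Optimizing a measure of information over $\mathcal M$ restores realizability, but the usual measures violate (P5).

**Example 3.** In Example 2, both inputs are invariant under the exchange of $1$ and $2$, so (P5) forces $a=b$. Now refine the frame by splitting $1$ into $1'$ and $1''$. The expected cardinality becomes $3a+2b$, which is maximal only at $(a,b)=(\frac13,0)$. The same point minimizes the squared Euclidean distance from the commonality function of $\delta_R$, which is $3(1-a)^2+(1-b)^2+(1-a-b)^2$ plus a constant.

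One could first pass to the coarsest frame that carries the inputs, in the spirit of Jaeger [7], but this destroys continuity. Move a small mass $\varepsilon>0$ of $m_1^\uparrow$ from $\{1',1''\}$ to $\{1'\}$. No coarsening is then possible, and maximal expected cardinality gives $\{2\}$ a mass of at most $\varepsilon$. At $\varepsilon=0$, the symmetric maximizer on the coarse frame gives it the mass $\frac16$.

## 4. Two realizable combination rules

### 4.1. The lex$Pl$-rule and the lex$Q$-rule

Fix $\Phi\in\{Pl,Q\}$ and an *order* $d\in\{1,2,\dots\}\cup\{\infty\}$, and let $\mathcal T=\{A\subseteq S:1\le|A|\le d\}$. The order $1$ is the cheapest, while larger orders fit the Fréchet bound on more sets. Given normal bba's $m_1,\dots,m_n$, we select an element of $\mathcal K$ in three steps.

*First step.* Put $\mathcal K_0=\mathcal K$ if $\Phi=Q$, and $\mathcal K_0=\{m\in\mathcal K:m(\varnothing)=c_{\min}\}$ if $\Phi=Pl$. Define the vector of deficits and its set of minimizers by
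$$e(m)=\big(\Phi^*(A)-\Phi_m(A)\big)_{A\in\mathcal T},\qquad \mathcal L=\{m\in\mathcal K_0:e(m)=\operatorname{lex}e(\mathcal K_0)\}.\tag{4}$$
The set $\mathcal L$ is a nonempty polytope. It is a single point when $d\ge|S|$.

*Second step.* For $A\subseteq S$ and $t\in\mathbb R$, let
$$w(A)=\max_{m\in\mathcal L}m(A),\qquad [t]_A=\min\{w(A),\max\{0,t\}\}.$$
Define a target $g:2^S\to[0,1]$ recursively by
$$g(A)=\begin{cases}\Big[Q^*(A)-\sum_{B\supsetneq A}g(B)\Big]_A&\text{if }\Phi=Q,\\[2mm] \Big[1-Pl^*(\overline A)-\sum_{B\subsetneq A}g(B)\Big]_A&\text{if }\Phi=Pl.\end{cases}\tag{5}$$
These are the recursions of [3, Section 5], applied to $\Phi^*$ and capped by $w$. The cap ensures that only intersections of focal sets have to be visited. The target need not be a bba.

*Third step.* Let $F=F(m_1,\dots,m_n)$ be the unique minimizer of $\sum_{A\subseteq S}(m(A)-g(A))^2$ over $m\in\mathcal L$.

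The rule $\langle m_1,\dots,m_n\rangle=F^\circ$ is called the *lex$\Phi$-rule of order $d$*. The following theorem is the main result.

**Theorem 3.** *For every order $d$, every finite, nonempty $S$, and all normal bba's $m_1,\dots,m_n$ on $2^S$, the following hold.*

*(i) For both choices of $\Phi$, the bba $F$ is a least specialized common specialization of $m_1,\dots,m_n$, and the lex$\Phi$-rule is realizable. If $\Phi=Pl$, then $F(\varnothing)=c_{\min}$.*

*(ii) If some common specialization $m$ satisfies $\Phi_m=\Phi^*$, then $F=m$.*

*(iii) The lex$Pl$-rule satisfies (P1)–(P7), and the lex$Q$-rule satisfies (P1)–(P8).*

*(iv) There is a constant $\lambda$, depending only on $|S|$, such that for all normal bba's $m_1',\dots,m_n'$ on $2^S$,*
$$\|F(m_1,\dots,m_n)-F(m_1',\dots,m_n')\|_1\le\lambda\max_i\|m_i-m_i'\|_1.$$
*In particular, both rules are continuous wherever $c_{\min}<1$.*

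By (ii) and (3), the new rules agree with those of [3] whenever the bound used there belongs to a common specialization other than $\delta_\varnothing$. By (i), if the inputs have a normal common specialization, the lex$Pl$-rule returns one. Example 1 shows that every $\curlywedge Pl$-rule lacks this last property.

**Example 4.** In Examples 1 and 2, realizability and symmetry determine the result: both new rules give the masses $\frac14,\frac14,\frac12$ to $\{1\},\{2\},\{3\}$.

Next, as in [3, Example 4], let $S=\{1,2\}$ and $m_i=\frac12\delta_{\{i\}}+\frac12\delta_S$ for $i=1,2$. Then $\mathcal M$ consists of the bba's
$$a(\delta_{\{1\}}+\delta_{\{2\}})+(\tfrac12-a)(\delta_S+\delta_\varnothing),\qquad 0\le a\le\tfrac12.$$
The lex$Pl$-rule selects $a=\frac12$, the only choice of minimal conflict. For the lex$Q$-rule of order $1$ we have $\mathcal L=\mathcal M$, and the target (5) selects $a=0$, the only choice compatible with (P8). Thus no selection from $\mathcal M$ can both attain the minimal conflict and generalize the minimum rule.

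The dependence of $\lambda$ on $|S|$ cannot be removed.

**Example 5.** Let $A_j=\{1,\dots,j\}$ and $S=A_{2k+1}$. Let $m$, $m'$, and $m''$ be uniform on the sets $A_{2j-1}$, on the sets $A_{2j}$, and on the sets $A_{2j+1}$, respectively, where $1\le j\le k$. Since $m\sqsubseteq m'\sqsubseteq m''$, properties (P1) and (P4) force $\langle m,m'\rangle=m$ and $\langle m'',m'\rangle=m'$. Here $\|m-m''\|_1=2/k$, while $\|m-m'\|_1=2$.

### 4.2. Computation

Let $\mathcal G_j$ be the family of intersections $B_1\cap\dots\cap B_j$ in which each $B_i$ is a focal set of $m_i$, and let $N=\max_{j\le n}|\mathcal G_j|$. This is the largest number of focal sets met when the unnormalized Dempster rule is applied to the inputs in succession. If $m_i$ has $k_i$ focal sets, then $N\le\min\{k_1\cdots k_n,2^{|S|}\}$.

**Theorem 4.** *Suppose that $S$ is listed explicitly, and that each $m_i$ is given by its focal sets and their rational masses. For both rules, $F$ and a jba inducing it can be computed exactly in time polynomial in the input length, $N$, and $|\mathcal T|$. For fixed $n$ and fixed finite $d$, this is polynomial in the input length alone.*

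*On the other hand, for all $n,k\ge2$ there are $n$ normal bba's, with $k$ focal sets each on a frame of $nk$ elements, whose combination by any realizable rule satisfying (P5) has $N=k^n$ focal sets.*

Exponential growth in the number of sources is therefore unavoidable for such rules if the result is to be listed. Exponential growth in $|S|$, which occurs when the recursions of [3] are run over all subsets, is avoided.

### 4.3. Distance from the Fréchet bound

By construction, $F$ minimizes over $\mathcal K_0$ the largest deficit on $\mathcal T$. For commonalities, the worst case of this deficit can be determined exactly.

**Theorem 5.** *Let $n\ge2$ and $\gamma_n=(n-1)\,n^{-n/(n-1)}$, so that $\gamma_2=\frac14$. For the lex$Q$-rule of order $d$,*
$$0\le(Q_1\wedge\dots\wedge Q_n)(A)-Q_F(A)\le\gamma_n\qquad\text{whenever }|A|\le d.$$
*No selection of a common specialization satisfies this with a smaller constant on all finite frames, even if only singletons $A$ are considered.*

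## 5. Two upper approximation methods

The conclusion of [3] asks for methods satisfying (C1)–(C3) that approximate from above. This aim is incompatible with realizability: in Example 1, $\Phi^*(\{1\})=\Phi^*(\{2\})=\frac12$, while for a realizable result these two values add up to $\frac12$.

A crude answer is to normalize $m$ when $\phi=\Phi_m$, and to return $\delta_{D(\phi)}$ otherwise. This is discontinuous and discards almost all the information. Undominated outer approximations on a fixed frame have been studied by Montes, Miranda, and Vicig [12, 13]. Lexicographic minimization provides undominated approximations that are also continuous and respect refinements.

For $\phi\in\mathcal D_\Phi(S)$, let $\mathcal P(\phi)$ be the polytope of bba's $m$ with $\Phi_m\ge\phi$. It contains $\delta_S$. Let $U_\Phi(\phi)$ be its unique element for which $\Phi_m-\phi$ equals $\operatorname{lex}\{\Phi_{m'}-\phi:m'\in\mathcal P(\phi)\}$. Define
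$$\xi(\mu)=U_{Pl}\big(\mu/\mu(S)\big),\qquad\chi(\nu)=U_Q(\nu)^\circ,\tag{6}$$
with $\xi(\mu)=\delta_S$ if $\mu(S)=0$.

**Theorem 6.** *The maps (6) are approximation methods: they take normal values and satisfy (C1)–(C3). Moreover,*
$$Pl_{\xi(\mu)}\ge\mu\quad\text{and}\quad Q_{\chi(\nu)}\ge\nu$$
*for all $\mu\in\mathcal D_{Pl}(S)$ and $\nu\in\mathcal D_Q(S)$.*

*The bba $U_\Phi(\phi)$ minimizes $\|\Phi_m-\phi\|_\infty$ over $\mathcal P(\phi)$, and no other $m\in\mathcal P(\phi)$ has $\Phi_m\le\Phi_{U_\Phi(\phi)}$. On each fixed frame, $U_\Phi$ is Lipschitz, and $\xi$ and $\chi$ are continuous at every $\phi$ with $D(\phi)\ne\varnothing$.*

## 6. Conclusion

The properties of the $\curlywedge Pl$-rule and the $\wedge Q$-rule do not require leaving the set of results that a dependence of the sources can produce. The lex$Pl$-rule and the lex$Q$-rule have these properties and, before normalization, select a least specialized common specialization in a Lipschitz way. When an upper bound is preferred to a realizable result, the methods (6) can be used within Cattaneo's rules.

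The new rules require linear and quadratic programming, and the function $u$ in (1), which carries their quasi-associativity, is a larger object than a plausibility or commonality function. We have not determined the best Lipschitz constants. Nor do we know whether the rules of order $\infty$ can be computed in time polynomial in the input length for a fixed number of sources.

## A. Proofs of theorems

**Proof of Theorem 1.** A lexicographic minimum exists, because the continuous functions $\tau_k$ can be minimized in succession on compact sets. Call $e^*\in E$ *balanced* if, for all $e\in E$ and $i\in T$ with $e_i<e_i^*$, there is $j\in T$ with $e_j>e_j^*\ge e_i^*$. This is the fairness condition studied in [15].

Every lexicographic minimum $e^*$ is balanced. Otherwise there are $e$ and $i$ with $e_i<e_i^*$ and $e\le e^*$ on $V=\{j:e_j^*\ge e_i^*\}$. For small $\varepsilon>0$, the $|V|$ largest coordinates of $e'=(1-\varepsilon)e^*+\varepsilon e\in E$ are still those in $V$. Hence $\tau_k(e')\le\tau_k(e^*)$ for all $k\le|V|$, with strict inequality for $k=|V|$, a contradiction.

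There is at most one balanced point. Suppose that $e\ne e^*$ are both balanced. Among the indices where they differ, choose $i$ maximizing $\max\{e_i,e_i^*\}$; by symmetry, assume $e_i<e_i^*$. An index $j$ with $e_j>e_j^*\ge e_i^*$ then contradicts the choice of $i$.

Thus the lexicographic minimum is unique, and it is the only balanced point. Balancedness excludes any other $e\le e^*$ in $E$. Finally, since $\sigma$ is surjective, $e^*\circ\sigma$ is balanced in the compact, convex set $\{e\circ\sigma:e\in E\}$, and is therefore its lexicographic minimum. □

**Proof of Theorem 2.** (a) Whenever $\max\{c\cdot x:Mx\le b\}$ is finite, linear programming duality expresses it as the minimum of $b\cdot y$ over the vertices of $\{y\ge0:M^\top y=c\}$. These vertices are finitely many and independent of $b$. So the maximum is Lipschitz in $b$. This argument does not need the feasible set to be bounded.

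(b) The set $W$ of vectors $b$ for which $Mx\le b$ is solvable is convex. For $(b,g)\in W\times\mathbb R^q$, let $\operatorname{pr}(b,g)$ be the projection of $g$ on $\{x:Mx\le b\}$. By the optimality conditions, $x=\operatorname{pr}(b,g)$ exactly when there is a set $V$ of rows of $M$ such that $Mx\le b$, equality holds in the rows of $V$, and $g-x$ lies in the cone generated by these rows.

For each $V$, these conditions define a convex polyhedron of triples $(b,g,x)$ contained in the graph of $\operatorname{pr}$. Its image $W_V$ in the coordinates $(b,g)$ is a polyhedron. On $W_V$ the map $\operatorname{pr}$ has a convex graph, and is therefore affine. The finitely many $W_V$ cover $W\times\mathbb R^q$, so every segment in this convex set splits into finitely many closed segments, each lying in some $W_V$. Hence $\operatorname{pr}$ is Lipschitz, with the largest of the constants of its affine pieces.

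(c) Put $P_0(z)=P(z)$. Suppose that $P_{k-1}(z)$ is regular, and let $t_k(z)$ be the least $t$ for which some $x\in P_{k-1}(z)$ satisfies
$$\sum_{i\in V}e^z_i(x)\le t\qquad\text{for all index sets }V\text{ of size }k.$$
This is a linear program in $(x,t)$ with a fixed matrix, a Lipschitz right-hand side, and a finite value. By the argument for (a), $t_k$ is Lipschitz. Adding the displayed inequalities with $t=t_k(z)$ therefore gives a regular family $P_k(z)$, consisting of the minimizers of $\tau_k\circ e^z$ on $P_{k-1}(z)$. The last of these families is the required one. □

**Proof of Theorem 3.** (i) We show that every $m\in\mathcal L$ is maximal in $\mathcal K$. Suppose that $m\sqsubseteq m'\in\mathcal K$ and $m'\ne m$. Then $m'(\varnothing)\le m(\varnothing)$, so $m'\in\mathcal K_0$, and also $e(m')\le e(m)$. Take random sets $X\subseteq X'$ with distributions $m$ and $m'$. Some $x$ lies in $X'\setminus X$ with positive probability, so the deficit at $\{x\}\in\mathcal T$ is strictly smaller for $m'$. This contradicts Theorem 1. Consequently,
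$$\mathcal L\subseteq\mathcal M\cap\mathcal K_0.\tag{7}$$

In particular, $F$ is least specialized and is induced by a jba. Since $\delta_\varnothing$ is a specialization of every bba, $F=\delta_\varnothing$ is possible only if $\mathcal K=\{\delta_\varnothing\}$, that is, if $c_{\min}=1$. This proves realizability. For $\Phi=Pl$, the equality $F(\varnothing)=c_{\min}$ holds because $F\in\mathcal K_0$.

(ii) If $m\in\mathcal K$ and $\Phi_m=\Phi^*$, then $m\in\mathcal K_0$ and $e(m)=0$. All deficits are nonnegative on $\mathcal K$, so $m\in\mathcal L$, and hence $0\le m\le w$. Every bba satisfies
$$m(A)=Q_m(A)-\sum_{B\supsetneq A}m(B)=1-Pl_m(\overline A)-\sum_{B\subsetneq A}m(B).$$
Induction along the recursion (5) now gives $g=m$. Since $m\in\mathcal L$, it follows that $F=m$.

(iii) The construction depends on the inputs only through $\mathcal K$. This gives (P1) and (P4). It also gives (P2): by (1), we can let $f(m)$ be the function $\mathcal U\mapsto m[\mathcal U]$ on the up-sets, and let $\star$ be $\wedge$ on the set of finite minima of such functions.

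If all inputs equal $m$, then $m$ is the greatest element of $\mathcal K$, and (i) gives $F=m$. This proves (P3), including the case $n=1$. The core of a common specialization lies in every $C(m_i)$, and $F\ne\delta_\varnothing$ when $c_{\min}<1$, which proves (P6). If $n=2$ and $m_2=\delta_A$, then $\mathcal M=\{m_I\}$, which proves (P7).

For (P8), let the inputs be consonant, put $\pi_i(x)=Q_i(\{x\})$, and let $Y$ be uniform on $(0,1)$. The random set $\{x:\pi_i(x)\ge Y\}$ has distribution $m_i$. The intersection of these sets has the distribution $m$ described in (P8). Thus $m\in\mathcal M$, and for nonempty $A$,
$$Q_m(A)=\min_i\min_{x\in A}\pi_i(x)=\min_iQ_i(A)=Q^*(A).$$
Part (ii) gives $F=m$ when $\Phi=Q$.

It remains to prove (P5). Fix a refinement, and mark with a prime the objects built from $m_1^\uparrow,\dots,m_n^\uparrow$. Random sets with these distributions are almost surely of the form $\hat r(X_i)$, where $X_i$ has distribution $m_i$. Since $\hat r$ commutes with intersections, $\mathcal M'=\mathcal M^\uparrow$. By (2),
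$$(\Phi^*)'=\Phi^*\circ\tilde r,\qquad \mathcal M'\cap\mathcal K_0'=(\mathcal M\cap\mathcal K_0)^\uparrow.$$

By (7), replacing $\mathcal K_0$ in (4) by the polytope $\mathcal M\cap\mathcal K_0$ leaves $\mathcal L$ unchanged, and the same holds on $R$. The map $\tilde r$ sends $\mathcal T'$ into $\mathcal T$, because $1\le|\tilde r(B)|\le|B|$ for nonempty $B$. It is onto, as one sees by choosing one point from each relevant block. Moreover, $e'(m^\uparrow)=e(m)\circ\tilde r$. Theorem 1 therefore gives
$$\mathcal L'=\mathcal L^\uparrow.$$

It follows that $w'=w^\uparrow$, so $g'$ vanishes outside the image of $\hat r$. The map $\hat r$ preserves and reflects inclusions, and
$$\tilde r(\hat r(A))=A,\qquad\tilde r(R\setminus\hat r(A))=\overline A.$$
Hence the recursion for $g'(\hat r(A))$ coincides with that for $g(A)$, and $g'=g^\uparrow$. Finally, $h\mapsto h^\uparrow$ preserves Euclidean distances, so $F'=F^\uparrow$. Normalization gives (P5).

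(iv) Fix $S$, $\Phi$, and $d$. As the parameter space take all functions $u$ of the form (1), with $n$ arbitrary, equipped with the supremum distance. The family $\mathcal K$ is regular. By Theorem 2(a), $\Phi^*$ and $c_{\min}$ are Lipschitz in $u$, so $\mathcal K_0$ is regular. By Theorem 2(c), $\mathcal L$ is regular, and then $w$ is Lipschitz by Theorem 2(a).

The target $g$ is obtained from $\Phi^*$ and $w$ by a fixed finite sequence of sums, differences, maxima, and minima, so it is Lipschitz too. By Theorem 2(b), $F$ is Lipschitz in $u$. The inequality follows from $\|u-u'\|_\infty\le\max_i\|m_i-m_i'\|_1$, since on a given frame there are only finitely many choices of $(\Phi,\mathcal T)$. Continuity of the rules follows because $F(\varnothing)<1$ when $c_{\min}<1$. □

**Proof of Theorem 4.** We use the facts that rational linear programs [18] and rational convex quadratic programs [10] can be solved exactly in polynomial time.

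Compute $\mathcal G_1,\dots,\mathcal G_n$ in succession. Let $\mathcal K_1$ be the set of elements of $\mathcal K$ whose focal sets lie in $\mathcal G_n$. It is described by the variables $m(A)$, for $A\in\mathcal G_n$, and $J_i(A,B)\ge0$, for $A\in\mathcal G_n$ and focal sets $B\supseteq A$ of $m_i$, subject to
$$\sum_BJ_i(A,B)=m(A),\qquad\sum_AJ_i(A,B)=m_i(B).\tag{8}$$
This system has polynomial size. Since $\mathcal M\subseteq\mathcal K_1\subseteq\mathcal K$, each value $\Phi^*(A)$ is the optimum of a linear program over (8). By (7), the set $\mathcal L$ can be computed with $\mathcal K_0\cap\mathcal K_1$ in place of $\mathcal K_0$.

For the first step we use the device of [14]. The inequality $\tau_k(e)\le t_k$ holds exactly when there are $z_k$ and $(y_{k,A})_{A\in\mathcal T}$ with
$$y_{k,A}\ge0,\qquad y_{k,A}\ge e_A-z_k,\qquad kz_k+\sum_{A\in\mathcal T}y_{k,A}\le t_k.\tag{9}$$
Indeed, (9) bounds every sum of $k$ coordinates by $t_k$. Conversely, one can take $z_k$ to be the $k$th largest coordinate and $y_{k,A}=\max\{0,e_A-z_k\}$.

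Let $\Pi$ be the polyhedron defined by (8), by (9) with $e=e(m)$ for all $k\le|\mathcal T|$, and by $Pl_m(S)=Pl^*(S)$ if $\Phi=Pl$. Minimize $t_1,t_2,\dots$ in succession over $\Pi$, each time fixing the optimal value found. The $m$-coordinates of the final solution set form $\mathcal L$.

The sizes of the optimal values do not accumulate in this process. After $k$ stages the solution set is a nonempty face of $\Pi$ on which $t_1,\dots,t_k$ are constant. Such a face is obtained by turning some defining inequalities of $\Pi$ into equalities. It therefore contains a point whose size is polynomially bounded in the description of $\Pi$ [18, Chapter 10].

In the second step, $w$ and $g$ vanish outside $\mathcal G_n$. On $\mathcal G_n$, the recursion (5) needs at most $2N$ values of $w$ and $\Phi^*$, each given by a linear program of polynomial size. All values of $g$ lie in $[0,1]$ and are integer combinations of these numbers and $1$. They thus have a common denominator of polynomial size. The third step is then a convex quadratic program of polynomial size.

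Its solution includes values $J_i(A,B)$ satisfying (8) with $m=F$. For each focal set $A$ of $F$ and each $i$, cut $[0,F(A))$ into consecutive intervals of lengths $J_i(A,B)$, labelled by $B$. Superimposing the $n$ partitions gives at most $k_1+\dots+k_n$ intervals, each labelled by an $n$-tuple of supersets of $A$. Assign to each tuple the total length of its intervals, over all $A$. This defines a jba $J$ with $F\sqsubseteq m_J$, and the maximality of $F$ gives $F=m_J$.

For the lower bound, let $S=\{1,\dots,n\}\times\{1,\dots,k\}$, and let $m_i$ be uniform on the $k$ sets $S\setminus\{(i,a)\}$. Then $\mathcal G_n$ consists of the $k^n$ nonempty sets $S\setminus\{(1,a_1),\dots,(n,a_n)\}$, and a realizable result is concentrated on them. The permutations of $S$ that preserve first coordinates fix every $m_i$ and act transitively on $\mathcal G_n$. By (P5), the result is uniform on $\mathcal G_n$. □

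**Proof of Theorem 5.** The constant $\gamma_n$ is the maximum of $t-t^n$ on $[0,1]$. We have $m_I\in\mathcal K$ and $Q_{m_I}=Q_1\cdots Q_n\ge(Q^*)^n$, so all deficits of $m_I$ are at most $\gamma_n$. Since $F\in\mathcal K$ minimizes the largest deficit on $\mathcal T$, the inequalities follow from (2) and (3). The case $A=\varnothing$ is trivial.

For sharpness, take integers $0<j<k$. Let $S$ be the set of $n$-tuples $(V_1,\dots,V_n)$ of $j$-element subsets of $\{1,\dots,k\}$. Let $m_i$ be uniform on the $k$ sets
$$B_{i,a}=\{(V_1,\dots,V_n)\in S:a\in V_i\}.$$
Then $Q_i(\{x\})=j/k$ for all $i$ and $x$. Every intersection $B_{1,a_1}\cap\dots\cap B_{n,a_n}$ has $(j/k)^n|S|$ elements. So for every $m\in\mathcal K$, the average of $Q_m(\{x\})$ over $x\in S$ is at most $(j/k)^n$. Some singleton therefore has a deficit of at least $j/k-(j/k)^n$, which can be made arbitrarily close to $\gamma_n$. □

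**Proof of Theorem 6.** Write $U=U_\Phi$. By definition, $U(\phi)$ minimizes $\|\Phi_m-\phi\|_\infty$ over $\mathcal P(\phi)$. Theorem 1 gives
$$m\in\mathcal P(\phi)\ \text{ and }\ \Phi_m\le\Phi_{U(\phi)}\quad\Longrightarrow\quad m=U(\phi).\tag{10}$$
In particular, $U(\Phi_m)=m$. Since $Pl_m/Pl_m(S)=Pl_{m^\circ}$ when $m(\varnothing)<1$, both maps in (6) satisfy (C1).

If $\mu(S)>0$, then $Pl_{\xi(\mu)}\ge\mu/\mu(S)\ge\mu$, and evaluation at $S$ shows that $\xi(\mu)$ is normal. The case $\mu(S)=0$ is trivial. Normalization never decreases commonalities, so $Q_{\chi(\nu)}\ge\nu$.

For (C3), let $X$ have distribution $U(\phi)$, put $D=D(\phi)$, and let $m$ be the distribution of $X\cap D$. Then $\Phi_m\le\Phi_{U(\phi)}$. If $\Phi=Pl$, subadditivity gives
$$Pl_m(A)=Pl_{U(\phi)}(A\cap D)\ge\phi(A\cap D)\ge\phi(A).$$
If $\Phi=Q$, then $Q_m(A)=Q_{U(\phi)}(A)$ for $A\subseteq D$, while $\phi(A)=0$ for all other $A$. In both cases $m\in\mathcal P(\phi)$, so (10) gives $C(U(\phi))\subseteq D$. If $D\ne\varnothing$, then $U(\phi)\ne\delta_\varnothing$, and normalization preserves its core. Rescaling $\mu$ does not change $D(\mu)$, so (C3) follows.

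For (C2), it suffices to prove $U(\phi\circ\tilde r)=U(\phi)^\uparrow$. Let $X'$ have distribution $m'=U(\phi\circ\tilde r)$. We first find $m\in\mathcal P(\phi)$ with $\Phi_{m^\uparrow}\le\Phi_{m'}$.

If $\Phi=Q$, let $m$ be the distribution of $\{x:r(x)\subseteq X'\}$. Then $Q_m(A)=Q_{m'}(\hat r(A))\ge\phi(A)$. Since $B\subseteq\hat r(\tilde r(B))$, we also have
$$Q_{m^\uparrow}(B)=Q_{m'}(\hat r(\tilde r(B)))\le Q_{m'}(B).$$

If $\Phi=Pl$, choose a point $s(x)$ in each block $r(x)$, and let $m$ be the distribution of $\{x:s(x)\in X'\}$. Then $Pl_m(A)=Pl_{m'}(s(A))\ge\phi(A)$. Any permutation of $R$ that preserves each block fixes $\phi\circ\tilde r$, and hence fixes $m'$, by uniqueness. For each $B\subseteq R$, some such permutation maps $s(\tilde r(B))$ into $B$. Therefore
$$Pl_{m^\uparrow}(B)=Pl_{m'}(s(\tilde r(B)))\le Pl_{m'}(B).$$

In both cases $m^\uparrow\in\mathcal P(\phi\circ\tilde r)$, so (10) gives $m'=m^\uparrow$. Thus $m'$ is also the lexicographic minimizer over the smaller set $\mathcal P(\phi)^\uparrow$. The vectors to be compared on that set are $(\Phi_{m''}-\phi)\circ\tilde r$, with $m''\in\mathcal P(\phi)$. Since $\tilde r:2^R\to2^S$ is surjective, Theorem 1 gives $m=U(\phi)$.

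Finally, $\mathcal P(\phi)$ is a regular family in $\phi$. By Theorem 2(c), so is $\{U(\phi)\}$, and by Theorem 2(a), each coordinate of $U$ is Lipschitz. When $D(\phi)\ne\varnothing$, the denominators involved in (6) are positive, which gives the continuity of $\xi$ and $\chi$. □
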